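# State Sensing against an Adversary: The Long-Run Value Exists and Is Approached at Rate 1/log log

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that pays to see the state of its environment may also face an adversary that steers that environment. We add such an adversary to the MDP with a state sensing cost of Kapoor and Nair, and ask what happens as the effective horizon $H=1/(1-\alpha)$ grows. In zero-sum games with a hidden state, the discounted values need not converge. We show that they converge as soon as each player can buy the state at some finite price, whatever the dynamics and the private signals. For rational data, the limit is computable and the error is $O(1/\log\log H)$. A five-state game shows that this order is exact. Without the adversary, the exact order is $1/\log H$. Finally, for games with public actions, we determine the worst-case cost of not knowing $H$. At positive prices, a uniform value is guaranteed exactly when each player learns of the other's sensing after a positive, finite delay.

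## 1 Introduction

Planning in a Markov Decision Process (MDP) normally takes knowledge of the state for granted. Kapoor and Nair (2025) study an agent that must pay for this knowledge. At each step, it either buys the next state at a price $k$ or continues blind. Their environment follows a fixed law, but in several natural applications the environment reacts strategically:

- **Surveillance:** An intruder may notice when a camera or radar is switched on.
- **Network defence:** Scans are costly for both defender and attacker, and leave traces that are found later.
- **Robust planning:** Uncertain dynamics are often modelled as the choices of a fully informed opponent.

With a fixed discount factor $\alpha$, the resulting game has a value. The difficulty lies in the long run. When the state is hidden, the normalized discounted values of a finite game can oscillate as $\alpha\to1$ (Ziliotto, 2016). Even without an adversary, their limit cannot be approximated by any algorithm (Madani et al., 2003).

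In this paper, we ask whether the option of buying the state, at however high a price, removes these obstacles. Our results are the following.

- The values converge, with no assumption on the dynamics or the signals. For rational data, the limit is computable (Theorem 3.2).
- For rational data, the error is $O(1/\log\log H)$, and it is $O(1/\log H)$ in the original one-player model (Theorem 3.4). Both orders are attained (Theorems 5.1 and 5.2).
- An agent that must use one policy for all long horizons may pay more than the limit. For games with public actions, we find the largest possible excess exactly (Theorems 4.1 and 5.3).

Table 1 places the rates between the two known extremes.

| | State is free | State has a finite price | State cannot be bought |
|---|---|---|---|
| No adversary | $O(1/H)$ | $\Theta(1/\log H)$ | limit exists but is not computable |
| Adversary | $O(H^{-\gamma})$ for some $\gamma>0$ | $\Theta(1/\log\log H)$ | limit need not exist |

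*Table 1: Slowest convergence for a fixed rational instance. The middle column is proved here.*

**Related Literature.** Limiting the number of consecutive blind steps goes back to E. Hansen (1994), and Kapoor and Nair (2025) bound the resulting discounted loss. Krale et al. (2024) study a robust version of the model at a fixed discount factor. Winkelmann (2017) treats average costs for one player with ergodic dynamics in continuous time.

For games with an observed state, the limit value is due to Bewley and Kohlberg (1976), and the uniform value to Mertens and Neyman (1981). Coulomb (2003) and Rosenberg et al. (2003) allow imperfectly observed actions, and Levy (2012) allows actions to be observed late. All three keep the state public.

With a hidden state, the limit exists for one player (Rosenberg et al., 2002). The closest approximation results cover blind games under an ergodicity assumption (Chatterjee et al., 2024), and one-player problems in which the state is revealed for free with positive probability (Asadi et al., 2026). We assume neither property, and our players may hold different information. Borrowed proof ideas are credited where they are used.

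## 2 Problem Formulation

We first define a game with a hidden state, and then add sensing to it.

**Baseline game:** An agent plays against an adversary. The data are:

- finite sets $\mathcal S$ of states, $A$ and $B$ of actions, and $\mathcal Y$ and $\mathcal Z$ of free signals;
- for each $(s,a,b)$, a distribution $\mathcal T(s,a,b)$ on $\mathcal S\times\mathcal Y\times\mathcal Z$;
- a cost $\mathcal C(s,a,b)\in\mathbb R$, paid by the agent.

**Game with state sensing costs:** Fix prices $k_1,k_2\in[0,\infty)$ and delays $D_1,D_2\in\{0,1,\dots,\infty\}$. Both players know $X_0$. Step $t\ge0$ of the game $\mathcal G$ runs as follows.

- The agent chooses $A_t\in A$ and a sensing bit $\xi_t$. Simultaneously, the adversary chooses $B_t\in B$ and a sensing bit $\zeta_t$.
- The agent incurs the cost $c_t=\mathcal C_t+k_1\xi_t-k_2\zeta_t$, where $\mathcal C_t=\mathcal C(X_t,A_t,B_t)$.
- The triple $(X_{t+1},Y_{t+1},Z_{t+1})$ is drawn from $\mathcal T(X_t,A_t,B_t)$. The agent sees $Y_{t+1}$, and also $X_{t+1}$ if $\xi_t=1$. The adversary sees $Z_{t+1}$, and also $X_{t+1}$ if $\zeta_t=1$.
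- The bit $\xi_t$ is reported to the adversary just before step $t+1+D_1$. The bit $\zeta_t$ is reported to the agent just before step $t+1+D_2$.

Players remember their own past and may randomize privately. They observe nothing else; in particular, costs are not announced. We say that *actions are public* if each of the two signals determines $(A_t,B_t)$. The game is *rational* if $\mathcal T,\mathcal C,k_1,k_2$ are rational.

The agent minimizes and the adversary maximizes. Let $V_\alpha(s)$ and $\bar V_T(s)$ be the values, from $X_0=s$, of the criteria
$$
\mathbb E\Big[(1-\alpha)\sum_{t\ge0}\alpha^tc_t\Big]
\qquad\text{and}\qquad
\mathbb E\Big[\frac1T\sum_{t<T}c_t\Big].
$$
They exist by the minimax theorem for finite games with perfect recall, since the discounted criterion is a uniform limit of finite ones. We write $H=1/(1-\alpha)$ and $c_{\max}=\max|\mathcal C|+k_1+k_2$. The symbol $\log$ denotes the base-2 logarithm.

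The case $k_2=0$ is worst-case planning against an adversary that sees the state for free. If in addition $|B|=1$, $D_2=\infty$ and the signals are blank, we recover the MDP $\mathcal M_k$ of Kapoor and Nair, with $k=k_1$ and $V_\alpha=(1-\alpha)V^*_{\mathcal M_k}$.

## 3 The Long-Run Value via Truncation

In this section, we compare $\mathcal G$ with a sequence of finite games. The comparison gives first the existence of the limit and then the rate. All proofs are in Appendix A.

### 3.1 Existence of the limit

Fix $N\ge1$. A *plan* for a player is a deterministic rule for steps $0,\dots,N-1$. It chooses the $N$ actions and the first $N-1$ sensing bits from the observations made during those steps. Let $I$ and $J$ be the finite sets of plans of the agent and the adversary.

Run plans $i\in I$ and $j\in J$ from state $s$, with $\xi_{N-1}=\zeta_{N-1}=0$, and set
$$
r(s,i,j)=\mathbb E\Big[\frac1N\sum_{t<N}c_t\Big],
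\qquad
q(s'\mid s,i,j)=\mathbb P(X_N=s').
$$
We extend $r$ and $q$ linearly to mixtures of plans.

The *truncated game* $\mathcal G_N$ is the finite stochastic game with observed state in $\mathcal S$, action sets $I$ and $J$, cost $r$ and transitions $q$. Let $W_{N,\lambda}$ be its normalized value at discount factor $1-\lambda$, and let $\bar W_{N,M}$ be its $M$-stage average value. By Bewley and Kohlberg (1976), these have a common limit $W_N$ as $\lambda\to0$ and $M\to\infty$.

**Lemma 3.1.** *For all $N,M\ge1$ and $\alpha\in(0,1)$, with $\lambda=1-\alpha^N$, the following hold at every state:*
$$
-\frac{k_2}N-2\lambda c_{\max}\le V_\alpha-W_{N,\lambda}\le\frac{k_1}N+2\lambda c_{\max},
\qquad
-\frac{k_2}N\le\bar V_{MN}-\bar W_{N,M}\le\frac{k_1}N .
$$

The reason is that either player can buy the state once per block and then disregard the past. The opponent's earlier information cannot be used against such a player. For comparison, the truncation bound of Kapoor and Nair is $\alpha^Nk$ after normalization, which tends to $k$ as $\alpha\to1$.

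**Theorem 3.2.** *In every game with state sensing costs, $\lim_{\alpha\to1}V_\alpha$ and $\lim_{T\to\infty}\bar V_T$ exist and are equal. Their common value $V$ satisfies*
$$
-k_2/N\le V-W_N\le k_1/N\qquad\text{for all }N\ge1.
$$
*There is an algorithm that, given a rational game and a rational $\varepsilon>0$, computes $V$ to within $\varepsilon$.*

Note that $V$ may depend on the initial state.

### 3.2 Rate of convergence

A rate requires a bound on how small $\lambda$ must be before $W_{N,\lambda}$ settles. As in K. Hansen et al. (2011), we obtain it by quantifier elimination.

The number of plans can be doubly exponential in $N$, so a bound in terms of the size of $\mathcal G_N$ would lose a logarithm. We use instead that its payoff matrices have only singly exponential rank. The same fact underlies the small-support strategies of Koller and Megiddo (1996).

**Lemma 3.3.** *For every rational game there is $\kappa>0$ such that, for all $N\ge1$,*
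$$
\|W_{N,\lambda}-W_N\|_\infty\le1/N\qquad\text{whenever }0<\lambda<\exp(-e^{\kappa N}).
$$
*For a rational $\mathcal M_k$, the same holds whenever $0<\lambda<e^{-\kappa N}$.*

**Theorem 3.4.** *For every rational game,*
$$
\|V_\alpha-V\|_\infty=O(1/\log\log H)\qquad\text{as }\alpha\to1 .
$$
*For every rational $\mathcal M_k$, the error is $O(1/\log H)$.*

The implied constants depend on the instance. Section 5 shows that neither order can be improved.

## 4 Policies That Do Not Depend on the Horizon

The policies behind Theorem 3.2 are tuned to $\alpha$ or to $T$. The best guarantee of a single policy is
$$
V^+(s)=\inf_\pi\ \limsup_{T\to\infty}\ \sup_{\pi'}\ \mathbb E^{\pi,\pi'}_s\Big[\frac1T\sum_{t<T}c_t\Big],
$$
where $\pi$ and $\pi'$ range over the policies of the agent and the adversary. Such a guarantee carries over to the discounted criterion as $\alpha\to1$, because that criterion is an average of finite-horizon averages.

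Define $V^-$ symmetrically for the adversary. Then $V^-\le V\le V^+$, and the game has a *uniform value* if $V^-=V^+$.

To attain the limit value, the strategy of Mertens and Neyman tracks the costs incurred so far. A blind agent cannot do this, so we let it estimate them by occasional random audits. Random monitoring is a familiar device in repeated games with observation costs (Ben-Porath and Kahneman, 2003).

Call the costs *auditable* if $\mathcal C_t$ is a function of $(X_t,A_t,Y_{t+1})$. This holds when actions are public. It also holds when the adversary affects only the transitions. Define
$$
\Delta=k_1\mathbf 1\{D_1=0\}+k_2\mathbf 1\{D_2=\infty\}.
$$

**Theorem 4.1.** *If the costs are auditable, then $V\le V^+\le V+\Delta$.*

The two terms of $\Delta$ have different causes. If $D_1=0$, the adversary knows which steps are audited and can behave well on exactly those. If $D_2=\infty$, the agent cannot tell whether the adversary is still paying for its own sensing. Theorem 5.3 shows that $\Delta$ is the best possible constant for all prices and delays, which gives the following criterion.

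**Corollary 4.2.** *Fix $k_1,k_2>0$ and the two delays. Every game with public actions has a uniform value if and only if $1\le D_1<\infty$ and $1\le D_2<\infty$.*

## 5 Case Studies

In this section, we give three small instances which show that the preceding bounds are tight.

**Number comparison ($|\mathcal S|=5$):** Let $k_1=k_2=1$ and $D_1=D_2=0$. There are three live states $\mathsf{eq},\mathsf{hi},\mathsf{lo}$. There are two absorbing states $\oplus$ and $\ominus$, with costs $+1$ and $-1$ per step.

At each step, the agent writes a bit and also decides whether to *challenge*. In a live state, the adversary does one of the following.

- It writes a bit, at cost $0$. The state $\mathsf{eq}$ becomes $\mathsf{hi}$ if this bit exceeds the agent's, and $\mathsf{lo}$ if it is smaller. In all other cases the state is unchanged.
- It *quits*, at cost $0$. The state becomes $\mathsf{eq}$.
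- It *claims*, at cost $1$. Without a simultaneous challenge, the state becomes $\mathsf{eq}$. With one, $\mathsf{eq}\to\ominus$, $\mathsf{hi}\to\oplus$ and $\mathsf{lo}\to\mathsf{eq}$.

The agent's free signal says only whether the adversary wrote a bit. The adversary's free signal is blank.

**Theorem 5.1.** *In this game, $V_\alpha(\mathsf{eq})=(1+o(1))/\log\log H$. In particular, $V(\mathsf{eq})=0$.*

In $N$ steps, the players secretly write numbers below $2^N$, most significant bit first, and the state compares them. The adversary can then collect a claim at a net risk that is doubly exponentially small in $N$. Sensing would remove this risk, but it costs as much as the claim earns.

The comparison rule is modelled on the absorbing games of Kohlberg (1974) and on the game Purgatory (K. Hansen et al., 2009). Here the hidden state lets one fixed game contain comparisons of every length.

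**Harvesting ($|\mathcal S|=3$):** This is an instance of $\mathcal M_k$ with $k=1$. The action *wait* turns $\mathsf{raw}$ into $\mathsf{ripe}$ with probability $1/2$, and otherwise leaves the state unchanged. The action *harvest* turns $\mathsf{ripe}$ into $\mathsf{raw}$ at cost $-1$, and turns $\mathsf{raw}$ into the absorbing state $\mathsf{dead}$. All other costs are $0$.

**Theorem 5.2.** *In this MDP, $V(\mathsf{raw})=0$ and $V_\alpha(\mathsf{raw})=-\Theta(1/\log H)$.*

**Inspection ($|\mathcal S|=6$):** Fix any prices and delays, and fix $\varepsilon\in(0,1)$. Put $K=k_1+k_2$ and $L=4K/\varepsilon$. There are patrol states $\mathsf p_0,\mathsf p_1$ and test states $\mathsf t_0,\mathsf t_1$. There are absorbing states $\mathsf{pass}$ and $\mathsf{fail}$, with costs $k_1$ and $-L$ per step.

The agent waits or challenges, and the adversary plays a bit $b$. Actions are public. The only other free information is that the adversary is shown every patrol state.

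- In $\mathsf p_x$, the adversary *cheats* if $b\ne x$. The cost is $k_1$ if it cheats and $0$ otherwise.
- Waiting in a patrol state leads to a uniformly random patrol state.
- Challenging in a patrol state leads to $\mathsf{fail}$ if the adversary cheats, and otherwise to a uniformly random test state.
- In $\mathsf t_x$, the cost is $0$. The next state is $\mathsf{pass}$ if $b=x$ and $\mathsf{fail}$ otherwise.

**Theorem 5.3.** *In this game, $V(\mathsf p_0)\le\varepsilon K-k_2$ and $V^+(\mathsf p_0)\ge\Delta-k_2$. Hence the supremum of $V^+-V$ over all games with public actions and the given prices and delays is exactly $\Delta$.*

For example, take $k_2=0$ and $D_1=0$. An agent that knows $\alpha$ then pays almost nothing and never senses. Any fixed policy can be made to pay $k_1$ per step in the long run, which is the full price of always sensing. The proof adapts the waiting argument from the Big Match (Blackwell and Ferguson, 1968).

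## 6 Discussion and Conclusion

We have studied the long-run behaviour of planning with a state sensing cost when an adversary is present.

- Any finite prices give a limit value. For rational data it is computable, and the slowest convergence has order $1/\log\log H$, compared with $1/\log H$ for one player.
- With public actions, a single policy comes arbitrarily close to this value if the agent's sensing stays secret for one step and the adversary's sensing is reported after a finite delay.

The algorithm in Theorem 3.2 establishes computability and is not meant to be practical. We do not know whether Theorem 3.4 extends to irrational data. The number comparison game uses hidden actions and two positive prices, so the exact rate remains open for public actions and for $k_2=0$.

## References

- A. Asadi, K. Chatterjee and D. Lurie (2026). The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099.
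- S. Basu, R. Pollack and M.-F. Roy (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.
- E. Ben-Porath and M. Kahneman (2003). Communication in repeated games with costly monitoring. *Games Econ. Behav.* 44.
- T. Bewley and E. Kohlberg (1976). The asymptotic theory of stochastic games. *Math. Oper. Res.* 1.
- D. Blackwell and T. Ferguson (1968). The big match. *Ann. Math. Statist.* 39.
- K. Chatterjee, D. Lurie, R. Saona and B. Ziliotto (2024). Uniform value and decidability in ergodic blind stochastic games. arXiv:2405.12583.
- J.-M. Coulomb (2003). Stochastic games without perfect monitoring. *Int. J. Game Theory* 32.
- E. Hansen (1994). Cost-effective sensing during plan execution. *AAAI*.
- K. Hansen, M. Koucký and P. Miltersen (2009). Winning concurrent reachability games requires doubly-exponential patience. *LICS*.
- K. Hansen, M. Koucký, N. Lauritzen, P. Miltersen and E. Tsigaridas (2011). Exact algorithms for solving stochastic games. *STOC*.
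- V. Kapoor and J. Nair (2025). MDPs with a state sensing cost. arXiv:2505.03280.
- E. Kohlberg (1974). Repeated games with absorbing states. *Ann. Statist.* 2.
- D. Koller and N. Megiddo (1996). Finding mixed strategies with small supports in extensive form games. *Int. J. Game Theory* 25.
- M. Krale, T. Simão, J. Tumova and N. Jansen (2024). Robust active measuring under model uncertainty. *AAAI*.
- Y. Levy (2012). Stochastic games with information lag. *Games Econ. Behav.* 74.
- O. Madani, S. Hanks and A. Condon (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147.
- J.-F. Mertens and A. Neyman (1981). Stochastic games. *Int. J. Game Theory* 10.
- D. Rosenberg, E. Solan and N. Vieille (2002). Blackwell optimality in Markov decision processes with partial observation. *Ann. Statist.* 30.
- D. Rosenberg, E. Solan and N. Vieille (2003). The maxmin value of stochastic games with imperfect monitoring. *Int. J. Game Theory* 32.
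- L. Shapley (1953). Stochastic games. *Proc. Natl. Acad. Sci.* 39.
- L. Shapley and R. Snow (1950). Basic solutions of discrete games. *Contributions to the Theory of Games I*.
- S. Winkelmann (2017). Markov control with rare state observation: average optimality. *Markov Process. Related Fields* 23.
- B. Ziliotto (2016). Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture $\operatorname{maxmin}=\lim v_n$. *Ann. Probab.* 44.

## Appendix A: Proofs

We use four published results. The first two concern finite zero-sum stochastic games with an observed state, cost $r$ and transitions $q$.

**(F1)** (Shapley, 1953; Bewley and Kohlberg, 1976.) The normalized value at discount factor $1-\lambda$ is the unique vector $w$ with $w(s)=\operatorname{val}M_s(\lambda,w)$ for all $s$, where
$$
M_s(\lambda,w)_{ij}=\lambda r(s,i,j)+(1-\lambda)\sum_{s'}q(s'\mid s,i,j)\,w(s').
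$$
The discounted values and the finite-horizon average values converge to a common limit.

**(F2)** (Mertens and Neyman, 1981.) For each $\varepsilon>0$, the minimizer has a strategy that keeps the expected average cost at most the limit value plus $\varepsilon$, for all sufficiently long horizons, uniformly over the opponent's strategies. Its mixed action depends only on the states visited and the stage costs incurred so far.

**(F3)** (Shapley and Snow, 1950.) Every matrix game has a square submatrix $P$ with the following properties. The number $\sigma=\mathbf 1^\top\operatorname{adj}(P)\mathbf 1$ is nonzero. The vectors $\mathbf 1^\top\operatorname{adj}(P)/\sigma$ and $\operatorname{adj}(P)\mathbf 1/\sigma$, padded with zeros, are optimal strategies. The adjugate of a $1\times1$ matrix is $1$.

**(F4)** (Basu et al., 2006, Theorem 14.16.) Let a subset of $\mathbb R^{m+1}$ be a Boolean combination of sign conditions on integer polynomials of degree at most $d$, where $d\ge2$, with coefficients of at most $\beta$ bits. Its projection onto one coordinate is a Boolean combination of sign conditions on univariate integer polynomials with coefficients of at most $\beta d^{O(m)}$ bits. This bound does not depend on the number of polynomials.

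### A.1 Proof of Lemma 3.1

Divide time into blocks of $N$ steps, and let the agent sense at the last step of each block. At the start of block $m$, it knows $s_m=X_{mN}$ and draws a plan $i_m$ with fresh randomness. It follows this plan, ignoring earlier observations and reports about earlier blocks.

Represent the adversary's policy as a deterministic policy with a random seed. Let $\mathcal F_m$ be generated by this seed and by all states, signals, choices and random draws that precede the draw of $i_m$.

Late reports about earlier blocks are $\mathcal F_m$-measurable. Hence the adversary's behaviour in block $m$, apart from its last sensing bit, is an $\mathcal F_m$-measurable plan $j_m$. Conditionally on $\mathcal F_m$ and $i_m$, two things follow:

- the state $s_{m+1}$ has law $q(\cdot\mid s_m,i_m,j_m)$;
- the average cost $\bar c_m$ of the block has mean at most $r(s_m,i_m,j_m)+k_1/N$, since sensing by the adversary at the last step can only lower the cost.

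Let the agent draw $i_m$ from an optimal strategy of the matrix game $M_{s_m}(\lambda,W_{N,\lambda})$. Then
$$
\mathbb E\big[\lambda\bar c_m+(1-\lambda)W_{N,\lambda}(s_{m+1})\mid\mathcal F_m\big]\le W_{N,\lambda}(s_m)+\lambda k_1/N .
$$
Iterating gives $\mathbb E\sum_m\lambda(1-\lambda)^m\bar c_m\le W_{N,\lambda}(s_0)+k_1/N$.

The true discounted cost is the same sum with $\bar c_m$ replaced by $\sum_{u<N}\omega_uc_{mN+u}$, where $\omega_u=\alpha^u/\sum_{v<N}\alpha^v$. These weights sum to $1$ and satisfy $\omega_u\ge(1-\lambda)/N$. Therefore $\sum_u|\omega_u-1/N|\le2\lambda$, which proves the first upper bound.

For the second upper bound, use the mixed actions given by backward induction in the $M$-stage version of $\mathcal G_N$. Both lower bounds follow by exchanging the players. ∎

### A.2 Proof of Theorem 3.2

Fix $N$. With $M=\lfloor T/N\rfloor\ge1$, we have $|\bar V_T-\bar V_{MN}|\le2c_{\max}N/T$. By Lemma 3.1 and (F1), every limit point of $V_\alpha(s)$ or $\bar V_T(s)$ lies in
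$$
[\,W_N(s)-k_2/N,\ W_N(s)+k_1/N\,].
$$
The length of this interval tends to $0$ with $N$, so all the limit points coincide.

For a rational game, $\mathcal G_N$ can be computed exactly. By (F1), $W_N(s)$ is defined by a first-order formula over the reals. Tarski's decision procedure therefore computes it to within $\varepsilon/2$. It suffices to take $N>2\max(k_1,k_2)/\varepsilon$. ∎

### A.3 Proof of Lemma 3.3

Implied constants depend on the game but not on $N$.

*Step 1: Rank.* An *outcome* $o$ of a block lists its states, signals, actions and sensing bits. From a given state, there are at most
$$
R=(4|\mathcal S||\mathcal Y||\mathcal Z||A||B|)^N
$$
outcomes. Under plans $(i,j)$, the probability of $o$ is $\chi_i(o)\chi'_j(o)p(o)$. Here $p(o)$ is the product of the transition probabilities, and $\chi_i,\chi'_j\in\{0,1\}$ indicate consistency with the two plans.

Write $\bar c(o)$ for the average cost of $o$ and $X_N(o)$ for its final state. Then
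$$
M_s(\lambda,w)_{ij}=\sum_o\chi_i(o)\,\chi'_j(o)\,p(o)\big[\lambda\bar c(o)+(1-\lambda)w(X_N(o))\big].
$$
This matrix has rank at most $R$ for all $(\lambda,w)$. Its entries are polynomials of degree at most $2$ in $(\lambda,w)$. Their coefficients are bounded rationals with a common denominator of size $e^{O(N)}$.

*Step 2: The graph of the value.* A submatrix $P$ as in (F3) has a nonzero adjugate, so its order is at most $R+1$. Hence $w(s)=\operatorname{val}M_s(\lambda,w)$ if and only if some square submatrix of order at most $R+1$ has $\sigma\ne0$ and padded vectors $x,y$ satisfying
$$
x\ge0,\qquad y\ge0,\qquad xM_s\le w(s)\mathbf 1^\top,\qquad M_sy\ge w(s)\mathbf 1 .
$$

Multiply these inequalities by $\sigma^2$ and clear denominators. They become sign conditions on integer polynomials of degree $O(R)$. Expanding the determinants shows that the coefficients have $O(R(N+\log R))$ bits.

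By (F1), the graph of $\lambda\mapsto W_{N,\lambda}$ is thus described by polynomials in $|\mathcal S|+1$ variables whose degrees and bit sizes are $e^{O(N)}$.

*Step 3: Elimination.* Let
$$
\Lambda=\{\lambda\in(0,1):\ \|W_{N,\lambda}-W_{N,\mu}\|_\infty>1/N\text{ for some }\mu\in(0,\lambda)\}.
$$
This set is obtained by eliminating $2|\mathcal S|+1$ variables, a number that does not depend on $N$. By (F4), it is described by univariate integer polynomials with coefficients of at most $\beta=e^{O(N)}$ bits.

Suppose $\Lambda$ is nonempty. Its infimum is positive, because $W_{N,\lambda}$ converges as $\lambda\to0$. The infimum is also a boundary point of $\Lambda$, so it is a root of one of the nonzero polynomials in the description. Cauchy's root bound gives $\inf\Lambda\ge2^{-\beta-1}$.

In either case, no $\lambda<2^{-\beta-1}$ belongs to $\Lambda$. For such $\lambda$, letting $\mu\to0$ gives the first claim.

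For $\mathcal M_k$, all columns of $M_s$ are equal, so we may replace $R$ by $1$ in Step 2. The degrees are then $O(1)$ and the bit sizes are $O(N)$. Thus $\beta=O(N)$, which gives the second claim. ∎

### A.4 Proof of Theorem 3.4

We have $\lambda=1-\alpha^N\le N/H$. Whenever Lemma 3.3 applies to this $\lambda$, it combines with Lemma 3.1 and Theorem 3.2 to give
$$
\|V_\alpha-V\|_\infty\le\frac{k_1+k_2+1}{N}+\frac{2c_{\max}N}{H}.
$$
For a game, take $N=\lfloor(\ln\ln H)/(2\kappa)\rfloor$. Then $\exp(-e^{\kappa N})\ge\exp(-\sqrt{\ln H})>N/H$ for large $H$.

For $\mathcal M_k$, take $N=\lfloor(\ln H)/(2\kappa)\rfloor$. Then $e^{-\kappa N}\ge H^{-1/2}>N/H$ for large $H$. ∎

### A.5 Proof of Theorem 4.1

Fix $N\ge2$. Put $\delta=1$ if $D_1=0$, and $\delta=1/N$ otherwise. Put $\rho=k_2\min(1,D_2/N)$.

*Step 1: An audited block.* The agent draws independent Bernoulli($\delta$) bits $\eta_0,\dots,\eta_{N-2}$ and runs a plan $i$. Let $\xi^*_t$ be the sensing bit requested by the plan. The agent actually uses $\xi_t=\max(\xi_t^*,\eta_t)$ for $t\le N-2$, and $\xi_{N-1}=1$. A sensed state is passed to the plan only if the plan requested it.

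Define
$$
\hat c=\frac1N\Big(\mathcal C_0+\sum_{t=1}^{N-1}\frac{\eta_{t-1}}{\delta}\,\mathcal C_t+k_1\sum_{t=0}^{N-2}\xi^*_t-k_2\sum_{0\le t\le N-2-D_2}\zeta_t\Big).
$$
This estimate takes finitely many values. The agent knows it at the end of the block, because the costs are auditable and the bits in the last sum have been reported.

Let the adversary use plan $j$. For fixed $\eta$, let $j^\eta$ be the plan that replaces each reported bit $\xi_t$ by $\max(\xi_t,\eta_t)$ and then follows $j$. Given $\eta$, the audited run of $i$ against $j$ has the same law as the plain run of $i$ against $j^\eta$, apart from the agent's extra purchases.

Let $y_j$ be the law of $j^\eta$, which does not depend on $i$. It follows that $X_N$ has law $q(\cdot\mid s,i,y_j)$, and that the true average cost $\bar c$ satisfies
$$
\mathbb E\bar c\le r(s,i,y_j)+k_1(\delta+1/N).\tag{1}
$$

If $D_1\ge1$, then $\eta_{t-1}$ cannot influence either player's actions before step $t+1$. It is therefore independent of $\mathcal C_t$, and $\mathbb E[\eta_{t-1}\mathcal C_t/\delta]=\mathbb E\mathcal C_t$. If $D_1=0$, this identity holds because $\delta=1$. Moreover, $\hat c$ omits at most $\min(N,D_2)$ of the adversary's payments counted in $r$. Hence
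$$
r(s,i,y_j)\le\mathbb E\hat c\le r(s,i,y_j)+\rho.\tag{2}
$$

*Step 2: An auxiliary game.* Let $\hat{\mathcal G}$ be the following finite stochastic game. Its states are pairs $(s,e)$, where $e$ is $0$ or a possible value of $\hat c$. Its action sets are $I$ and $J$, and its stage cost is $e$. The next state is the pair $(X_N,\hat c)$ produced by an audited block from $s$.

Let the minimizer use the optimal stationary strategy of $\mathcal G_N$ at discount factor $1-\lambda$. Each action $j$ in $\hat{\mathcal G}$ moves the first coordinate as the mixture $y_j$ does in $\mathcal G_N$. By (2), the discounted cost from $(s,0)$ is then at most $(1-\lambda)(W_{N,\lambda}(s)+\rho)$. So the limit value of $\hat{\mathcal G}$ at $(s,0)$ is at most $W_N(s)+\rho$.

*Step 3: Back to $\mathcal G$.* Take the strategy given by (F2) in $\hat{\mathcal G}$. It depends only on the sequence of pairs $(s,e)$, all of which the agent observes. The agent can therefore implement it in $\mathcal G$, block by block.

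As in A.1, the adversary's plan $j_m$ is $\mathcal F_m$-measurable and $i_m$ is drawn afresh. Given $\mathcal F_m$ and $i_m$, the next pair has the transition law of $\hat{\mathcal G}$. So the sequence of pairs and plans is distributed as a play of $\hat{\mathcal G}$ in which the opponent draws $j_m$ from its conditional law given the history of $\hat{\mathcal G}$.

Thus the expected average of the estimates is at most $W_N(s)+\rho+2\varepsilon$ over all sufficiently many blocks, uniformly over adversaries. By (1) and (2), and since $\varepsilon$ is arbitrary,
$$
V^+(s)\le W_N(s)+\rho+k_1(\delta+1/N).
$$
As $N\to\infty$, we have $W_N\to V$ by Theorem 3.2, and $\rho+k_1(\delta+1/N)\to\Delta$. ∎

### A.6 Proof of Theorem 5.1

A *round* starts in $\mathsf{eq}$ and ends with the next claim or quit. For $g\in[0,1/2]$, put $\phi(\mathsf{eq})=g$, $\phi(\oplus)=1$ and $\phi(\ominus)=-1$. For a round of length $\tau$, with time counted from its start, consider
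$$
Q=\mathbb E\Big[(1-\alpha)\sum_{t<\tau}\alpha^tc_t+\alpha^\tau\phi(X_\tau)\Big].
$$
The last term is $0$ if $\tau=\infty$.

Suppose that a policy of the adversary never senses and ensures $Q\ge g$ in every round, given the past. Iterating over rounds then gives $V_\alpha(\mathsf{eq})\ge g$. Likewise, a policy of the agent that never senses and ensures $Q\le g$ gives $V_\alpha(\mathsf{eq})\le g$. In each case we may assume that the opponent is deterministic. Throughout, $H$ is large.

*Lower bound.* Let $N=\lceil\log\log H\rceil+3$ and $\theta=(3/4)^{2^N-1}$. Since $(3/4)^8<1/8$, we have $\theta\le\frac43H^{-3}$. Put
$$
g=\frac{(1-\alpha)\alpha^N-2\theta}{1-\alpha^{N+1}}=\frac{1+o(1)}{N}.
$$

In each round, the adversary draws $U\in\{0,\dots,2^N-1\}$ with $\mathbb P(U\ge u)=(3/4)^u$ for $u$ in this range. It writes the $N$ bits of $U$. It then quits if the agent sensed during those $N$ steps, and claims otherwise. This is possible because $D_1=0$.

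Until the agent senses, its observations in the round do not depend on $U$. So either it senses within the first $N$ steps for every $U$, or it writes a fixed number $u$ and makes a fixed decision about challenging. In both cases the round costs at least $(1-\alpha)\alpha^N$.

The round returns to $\mathsf{eq}$ unless a claim is challenged. If a claim is challenged, then
$$
\mathbb E\phi(X_\tau)=g+(1-g)\,\mathbb P(U>u)-(1+g)\,\mathbb P(U=u).
$$
For $u<2^N-1$ we have $\mathbb P(U>u)=3\,\mathbb P(U=u)$, so the right side is at least $g$, as $g\le1/2$. For $u=2^N-1$, it is at least $g-2\theta$. In all cases,
$$
Q\ge(1-\alpha)\alpha^N+\alpha^{N+1}g-2\theta=g .
$$

*Upper bound.* Now let $N=\lfloor\log\log H\rfloor-1$ and $g=1/N$, so that $2^{2^N}\le\sqrt H$. The agent's signal tells it when each round ends.

In each round, the agent draws $\ell$ uniformly from $\{0,\dots,N-1\}$. It then draws $U'\in\{0,\dots,2^\ell-1\}$ with
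$$
\mathbb P(U'=u\mid\ell)=\frac{2^u}{2^{2^\ell}-1}.
$$
It writes the $\ell$ bits of $U'$, followed by zeros. It challenges only at the step after these $\ell$ bits, and only if the adversary has not sensed earlier in the round. This is possible because $D_2=0$.

Until the adversary senses, it learns nothing about $(\ell,U')$. So which of the following cases occurs does not depend on that pair.

1. The adversary senses while writing a bit. It pays $1$ before it can claim, and no claim is challenged. The round has nonpositive cost and no absorption, so $Q\le g$.
2. It writes without sensing, and either quits or never stops. Again $Q\le g$.
3. It claims after writing $m\ge N$ bits without sensing. The claim is not challenged. Since $(1-\alpha)\alpha^m\le(1-\alpha^{m+1})/(m+1)$, we get $Q\le g$.
4. It claims after writing a fixed number $u$ of $m<N$ bits without sensing.

In the last case, the claim is challenged exactly when $\ell=m$. Therefore
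$$
\mathbb P(\ominus)-\mathbb P(\oplus)=\frac1N\cdot\frac{2^u-\sum_{v<u}2^v}{2^{2^m}-1}\ge\frac1{N\sqrt H}\ge\frac{1-\alpha}{\alpha}.
$$
Since $g\ge0$, this gives $\mathbb E\phi(X_\tau)\le g-(1-\alpha)/\alpha$. Hence
$$
Q\le(1-\alpha)\alpha^m+\alpha^{m+1}\Big(g-\frac{1-\alpha}\alpha\Big)\le g .
$$

Both values of $g$ are $(1+o(1))/\log\log H$. ∎

### A.7 Proof of Theorem 5.2

Waiting forever costs $0$, so $V(\mathsf{raw})\le0$.

For the reverse inequality, fix a deterministic policy and an integer $\ell\ge1$. A round starts in $\mathsf{raw}$ and ends with the next harvest. Given the past, each round is of one of three kinds.

1. It contains a sensing step or no harvest. Every initial part of it has nonnegative cost.
2. It is a fixed blind sequence of at least $\ell$ waits and a harvest. It costs at least $-1/\ell$ per step.
3. It is a fixed blind sequence of fewer than $\ell$ waits and a harvest. It ends in $\mathsf{dead}$ with probability at least $2^{-\ell}$, so the expected number of such rounds is at most $2^\ell$.

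Hence $\bar V_T(\mathsf{raw})\ge-1/\ell-2^\ell/T$. Letting $T\to\infty$ and then $\ell\to\infty$ gives $V(\mathsf{raw})=0$.

Now take $\ell=\lceil2\log H\rceil$, and blindly repeat $\ell$ waits followed by a harvest. The normalized discounted cost is
$$
-\frac{(1-\alpha)\alpha^\ell(1-2^{-\ell})}{1-\alpha^{\ell+1}(1-2^{-\ell})}=-\frac{1+o(1)}{\ell}.
$$
Theorem 3.4 gives the matching bound. ∎

### A.8 Proof of Theorem 5.3

Let $\tau\le\infty$ be the time of the first challenge. Call the adversary *compliant* at a patrol step if it senses and does not cheat.

*The bound on $V$.* Let the agent never sense, and challenge independently with probability $\varepsilon(1-\alpha)$ at each step. Let $E_t$ be the event that $t\le\tau$ and the adversary is not compliant at step $t$. Then
$$
c_t+k_2\le K\mathbf 1_{E_t}+K\mathbf 1\{t>\tau\}-L\,\mathbf 1\{X_t=\mathsf{fail}\}.
$$

Given $E_t$, we have $\tau=t$ with probability $\varepsilon(1-\alpha)$. The adversary has then either cheated or failed to see the test state. So $X_{t+2}=\mathsf{fail}$ with conditional probability at least $1/2$.

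The events $\{\tau=t\}$ are disjoint. Against any adversary, therefore,
$$
\mathbb E\Big[(1-\alpha)\sum_t\alpha^tc_t\Big]+k_2\le(1-\alpha)\sum_t\alpha^t\,\mathbb P(E_t)\Big(K-\frac{\varepsilon\alpha^2L}{2}\Big)+K\,\mathbb E\alpha^{\tau+1}.
$$
The bracket equals $K(1-2\alpha^2)$, which is nonpositive for $\alpha$ near $1$. Also $\mathbb E\alpha^{\tau+1}\le\sum_t\alpha^t\varepsilon(1-\alpha)=\varepsilon$. Hence $V(\mathsf p_0)\le\varepsilon K-k_2$.

*The bound on $V^+$.* Fix a policy of the agent and $\varepsilon'>0$. Consider the adversary that is compliant at every patrol step, answers the test correctly, and senses at no other step. Choose $T_0\ge1$ such that $\mathbb P(T_0\le\tau<\infty)\le\varepsilon'$ against this adversary.

Modify the adversary at patrol steps $t\ge T_0$ as follows.

- If $D_1=0$, it cheats whenever $\xi_{t-1}=0$.
- If $D_2=\infty$, it does not sense, and answers any resulting test arbitrarily.

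When $\xi_{t-1}=0$, the patrol state $X_t$ carries a fresh uniform bit that the agent never sees. The public action $B_t$ is then a fresh uniform bit whether or not the adversary cheats. When $D_2=\infty$, the adversary's sensing is never reported. So the agent's observations up to time $\tau$ have the same law as before, and we still have $\mathbb P(T_0\le\tau<\infty)\le\varepsilon'$.

On $\{\tau<T_0\}$, the play reaches $\mathsf{pass}$. The cost per step is then at least $k_1\ge\Delta-k_2$. On $\{\tau=\infty\}$, every step $t\ge T_0$ satisfies
$$
\mathcal C_t+k_1\xi_{t-1}-k_2\zeta_t\ge k_1\mathbf 1\{D_1=0\}-k_2\mathbf 1\{D_2<\infty\}=\Delta-k_2 .
$$
By Fatou's lemma, the lower limit of the expected average cost is at least $\Delta-k_2-2c_{\max}\varepsilon'$. The policy and $\varepsilon'$ were arbitrary, so $V^+(\mathsf p_0)\ge\Delta-k_2$.

Thus $V^+(\mathsf p_0)-V(\mathsf p_0)\ge\Delta-\varepsilon K$. Letting $\varepsilon\to0$ and using Theorem 4.1 gives the last claim. ∎

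### A.9 Proof of Corollary 4.2

With public actions, the costs are auditable by both players. If both delays are positive and finite, Theorem 4.1 applied to each player gives $V^-=V=V^+$.

If $D_1=0$ or $D_2=\infty$, then $\Delta>0$, and Theorem 5.3 with small $\varepsilon$ gives a game with $V^+>V$. If $D_2=0$ or $D_1=\infty$, the same construction with the players exchanged gives a game with $V^-<V$. ∎
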